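\documentclass[12pt,reqno]{amsart}
\usepackage[margin=1in]{geometry}
\usepackage[UKenglish]{babel}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbf{E}}
\newcommand{\R}{\mathbf{R}}
\newcommand{\diff}{\mathrm{d}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\Capa}{\mathrm{Cap}}
\newcommand{\diam}{\mathrm{diam}}
\newcommand{\conv}{\mathrm{conv}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title[Sampling from Lipschitz perturbations]{Query complexity of sampling from
Lipschitz perturbations of strongly log-concave distributions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We study sampling from Gibbs distributions whose potential is a known
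$1$-strongly convex function perturbed by an unknown function with weak gradient
in a given compact convex set $K\subset\R^d$. This covers Lipschitz continuity
with respect to any norm, in any dimension. When the convex part has bounded
condition number, we prove that the logarithm of the optimal number of queries,
at fixed accuracy in total variation, equals the Shannon capacity of the Gaussian
channel with inputs in $K$, up to multiplicative and additive constants. The upper
bound is attained by a non-adaptive algorithm using only function values. The
lower bound holds for adaptive algorithms with any local oracle. If the convex
part is non-smooth or includes constraints, the upper bound remains valid with an
extra factor in the exponent that is logarithmic in the diameter of $K$. The proof
rests on Talagrand's transport inequality and the duality of metric entropy.
\end{abstract}

\maketitle

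\section{Introduction}
This paper concerns the cost of drawing a sample from a Gibbs distribution
\begin{equation}\label{eq:target}
  \pi_f(\diff x)\propto\exp\left(-V(x)+f(x)\right)\diff x
\end{equation}
on $\R^d$. The function $V$ is known and $1$-strongly convex. The function $f$ is
Lipschitz, possibly neither concave nor differentiable, and is available only
through an oracle. A posterior distribution with a strongly log-concave prior and
a loss with bounded weak gradient has this form. Robust and nonlinear regression
with elastic net regularization are the examples of \citet{nakakita}, who shows
that spherically smoothed Langevin algorithms sample from such targets at a cost
polynomial in the dimension, the inverse accuracy and the Poincar\'e constant.

A bound of that kind leaves the main part of the cost inside the Poincar\'e
constant. Suppose that $V$ is the standard Gaussian potential and all that we know
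about $f$ is that $\nabla f$ lies in a convex set $K$. Then $\pi_f$ may be a mixture of two
unit Gaussians centred at any two points of $K$, so the Poincar\'e constant may be
exponential in $\diam(K)^2$. Yet a long and thin $K$ leaves little room to hide a
mode, and an algorithm need not cross the barriers between modes. We ask which
feature of $K$ determines the cost of the best algorithm.

The answer is the capacity
\begin{equation}\label{eq:cap}
  \Capa(K):=\sup_{\xi}\ \mathrm{I}(\xi;\xi+Z).
\end{equation}
Here $\mathrm{I}$ is the mutual information, $Z\sim N(0,I_d)$, and $\xi$ ranges
over the $K$-valued random vectors independent of $Z$. For Gaussian $V$, the number
\eqref{eq:cap} measures the size of the family of \emph{linear} perturbations
$f=\ip{v}{\cdot}$, $v\in K$. We show that it governs the infinite-dimensional family
of all perturbations with gradients in $K$.

The difficulty is that a nonlinear $f$ can concentrate $\pi_f$ on sets much thinner
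than any linearly tilted distribution. Two covering problems therefore arise. The
locations of the modes are controlled by covering $K$ with Euclidean balls. The
fine structure around a mode is controlled by covering a Euclidean ball with sets
on which $f$ varies little, and these are translates of a multiple of the polar
of $K-K$. The duality theorem of \citet{ams} bounds the second covering number by
the first. We combine it with a transport argument in which the Kullback--Leibler
divergence is bounded in terms of its own square root.

\subsection{Related works}
Guarantees for non-smooth potentials under isoperimetry are available for Langevin
algorithms \citep{nakakita}, the proximal sampler \citep{fan} and Metropolis
algorithms \citep{liu}. For an $M$-Lipschitz $f$ in \eqref{eq:target}, the
log-Sobolev constant is at most $\exp(O(1+M^2))$ in every dimension
\citep{brigati}. On the side of lower bounds, \citet{holzmuller} study minimax rates
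in fixed dimension, and \citet{zhou} obtain a bound under a log-Sobolev inequality by
hiding mass in spherical caps. Our lower bound also hides mass in one of many
regions.

The closest result is that of \citet{vence}. For Gaussian $V$, value queries and $f$
that is $M$-Lipschitz in the Euclidean norm, the optimal \emph{dimension-free}
expected complexity is $\Theta(Me^{M^2/8})$, even for exact sampling. In that setting
the result is more precise than ours. It takes the worst case over all
dimensions and uses no information on $K$ beyond its radius.

Measuring a Gibbs distribution by the size of its set of gradients is an idea from
nonlinear large deviations \citep{chatterjeedembo,eldan,austin,augeri}. Those works
obtain mean-field approximations or decompositions into tilted measures in terms
of Gaussian widths or covering numbers. Our use of a maximizing linear tilt in
Section \ref{sec:nonsmooth} is in the spirit of \citet{augeri}. Mixtures of tilts
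over a grid are used for sampling low-rank Ising models by \citet{koehler}.
Mixtures over nets, and the description of \eqref{eq:cap} by covering numbers, are
classical in information theory \citep{yang,mourtada}.

\subsection{Contributions}
Let $\kappa$ be the condition number of $V$. At fixed accuracy in total variation,
we prove that the optimal number of queries to $f$ is
\[
  \text{at least}\quad c\,e^{c\,\Capa(K)/\kappa}
  \qquad\text{and at most}\qquad
  e^{C\min\{\kappa^2,\ \log(e+\diam K)\}(1+\Capa(K))},
\]
where $c$ and $C$ depend only on the accuracy. For bounded $\kappa$, this determines
the exponent up to constants for every $K$ and every $d$. It follows that neither
adaptivity nor derivatives of any order give more than a polynomial speed-up over
importance resampling from a mixture of linear tilts. The upper bound allows
$\kappa=\infty$, and thus $\ell_1$ penalties of any weight and convex constraints.

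The gain over Euclidean bounds can be large. For an $M$-Lipschitz loss and a Gaussian
prior with variances $j^{-2\alpha}$, the complexity in high dimension is
$\exp(\Theta(M^{2/(2\alpha+1)}))$, whereas the Lipschitz constant alone gives the
exponent $M^2/8$.

We count queries to $f$ only, and computations involving $V$ and $K$ are free. We do
not identify the constant in the exponent. We also do not know whether the logarithmic
factor is needed for $\kappa=\infty$.

\subsection{Outline}
Section \ref{sec:main} states the main results, and Section \ref{sec:examples}
evaluates them for several classes. Section \ref{sec:prelim} collects the tools, and
Section \ref{sec:proof} contains the proofs of the main theorems.

\subsection{Notations}
We write $|\cdot|$ for the Euclidean norm, $B$ for its closed unit ball, and $|T|$ for
the cardinality of a finite set. An $r$-net of $K$ is a set $T\subset K$ with
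$K\subset T+rB$. For a compact convex set $A$, put $h_A(z):=\max_{v\in A}\ip{v}{z}$,
and let $\|z\|_A:=h_{A-A}(z)$, which is a seminorm. The symbols $D(\cdot\|\cdot)$,
$\mathcal{W}_2$, $\mathrm{TV}$ and $\mathrm{H}$ denote the Kullback--Leibler
divergence, the $2$-Wasserstein distance, the total variation distance and the
Shannon entropy. Below, $C$ and $c$ are positive absolute constants that may change
between occurrences. Finite choices are made by a fixed tie-breaking rule.

\section{Main results}\label{sec:main}
\subsection{Upper and lower bounds}
We work under the following assumptions.
\begin{enumerate}
\item[(A1)] $\mu(\diff x)=e^{-V(x)}\diff x$ is a probability measure, where
$V:\R^d\to(-\infty,\infty]$ and $V-|\cdot|^2/2$ is convex.
\item[(A2)] $K\subset\R^d$ is non-empty, compact and convex, and $f$ belongs to
\[
  \cF(K):=\{f:\R^d\to\R\ :\ f(x)-f(y)\le h_K(x-y)\text{ for all }x,y\}.
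\]
\end{enumerate}
The class $\cF(K)$ consists of the Lipschitz functions with $\nabla f\in K$ almost
everywhere. If $K$ is the dual unit ball of a norm, it is the class of $1$-Lipschitz
functions for that norm. Let $\kappa\in[1,\infty]$ be the least constant such that $V$
is finite and $\kappa|\cdot|^2/2-V$ is convex, with $\kappa=\infty$ if there is none.
Set
\[
  L:=\log(e+\diam K),\qquad \Gamma:=\min\{\kappa^2,L\}.
\]

\begin{remark}
A target $\exp(-\beta(V_0+U_0))$ with $\lambda$-strongly convex $V_0$ and
$\nabla U_0\in K_0$ takes the form \eqref{eq:target} after multiplying $x$ by
$\sqrt{\beta\lambda}$. The relevant set is then $K=-\sqrt{\beta/\lambda}\,K_0$.
\end{remark}

The linear tilts of $\mu$ are $\mu_v:=e^{\ell_v}\mu$, where
\[
  \ell_v(x):=\ip{v}{x}-\Lambda(v),\qquad
  \Lambda(v):=\log\int e^{\ip{v}{x}}\mu(\diff x).
\]
Choose $n\ge1$ and $T$ such that
\begin{equation}\label{eq:net}
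  T\text{ is a }\sqrt n\text{-net of }K\text{ and }|T|\le e^n.
\end{equation}
Lemma \ref{lem:cap} shows that $n\le 32\,\Capa(K)+33$ is possible. Define
\[
  Q:=\frac1{|T|}\sum_{v\in T}\mu_v,\qquad q:=\log\frac{\diff Q}{\diff\mu}.
\]
The algorithm draws $X_1,\dots,X_N$ independently from $Q$, evaluates $f$ at these
points, and returns $X_j$ with probability proportional to $\exp(f(X_j)-q(X_j))$. Let
$\hat\pi_N$ be the law of its output. For the standard Gaussian $\mu$ we have
$\mu_v=N(v,I_d)$, so every step is explicit once $T$ is given.

\begin{theorem}[error estimate of resampling]\label{thm:upper}
Assume (A1), (A2) and \eqref{eq:net}. There is an absolute constant $C$ such that
\begin{equation}\label{eq:tail}
  \pi_f\left(\log\frac{\diff\pi_f}{\diff Q}>a\right)\le e^{C\Gamma n-a}
  \qquad\text{for all }a\in\R.
\end{equation}
Consequently $D(\pi_f\|Q)\le C\Gamma n+1$ and
$\mathrm{TV}(\hat\pi_N,\pi_f)\le 2(e^{C\Gamma n}/N)^{1/2}$.
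\end{theorem}

An oracle is \emph{local} if its reply at $x$ is the same for any two functions that
agree on a neighbourhood of $x$. The reply may contain the value, a generalized
gradient, and all derivatives that exist. Algorithms may be randomized and adaptive,
and they know $V$ and $K$.

\begin{theorem}[lower bound for local oracles]\label{thm:lower}
Assume (A1) with $\kappa<\infty$, and let $K$ be as in (A2). For every algorithm making
at most $N\ge1$ queries to a local oracle, there is $f\in\cF(K)$ for which the law
$\hat\pi$ of the output satisfies
\[
  \mathrm{TV}(\hat\pi,\pi_f)\ge 1-9N\exp\left(-\frac{\Capa(K)}{36\kappa}\right).
\]
\end{theorem}

\subsection{Concise representation}
Fix a local oracle whose reply includes $f(x)$. Let $\mathsf N_\epsilon(V,K)$ be the
least $N\ge1$ for which some algorithm with $N$ queries has total variation error at
most $\epsilon$ for every $f\in\cF(K)$. The two theorems and Lemma \ref{lem:cap} give
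the following.

\begin{corollary}[query complexity]\label{cor:main}
Under (A1), for every $K$ as in (A2) and every $\epsilon\in(0,1)$,
\[
  \frac{1-\epsilon}{9}\exp\left(\frac{\Capa(K)}{36\kappa}\right)
  \le\mathsf N_\epsilon(V,K)\le
  \frac1{\epsilon^2}\exp\bigl(C\Gamma(1+\Capa(K))\bigr).
\]
In particular, if $\kappa<\infty$, then
$1+\log\mathsf N_{1/4}(V,K)\asymp 1+\Capa(K)$ with constants depending only on
$\kappa$.
\end{corollary}

\begin{remark}
The divergence bound in Theorem \ref{thm:upper} is also of optimal order. For the standard
Gaussian $\mu$ and any probability measure $Q'$, the variational formula for mutual
information gives $\sup_{v\in K}D(\mu_v\|Q')\ge\Capa(K)$. Thus, at this scale,
approximating all of $\cF(K)$ by one measure is no harder than approximating its linear
members.
\end{remark}

\section{Sampling complexities for some classes of perturbations}\label{sec:examples}
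In Sections \ref{sec:balls} and \ref{sec:ellipsoid}, the reference measure is Gaussian
and $\epsilon=1/4$.

\subsection{Euclidean, $\ell_1$ and $\ell_\infty$ Lipschitz conditions}\label{sec:balls}
Shannon's bound under a power constraint gives $\Capa(MB)\le\frac d2\log(1+M^2/d)$. The
ball $MB$ contains the cube $[-M/\sqrt d,M/\sqrt d]^d$, and a scalar channel with inputs
in $[-a,a]$ has capacity of order $\log(1+a^2)$. Hence
\[
  1+\log\mathsf N_{1/4}\asymp 1+d\log\left(1+\frac{M^2}{d}\right)
\]
for Euclidean $M$-Lipschitz perturbations, for all $M$ and $d$. The same formula holds
for the smaller class in which every partial derivative is bounded by $M/\sqrt d$.

In high dimension our construction also recovers the constant $1/8$ of \citet{vence} as
a lower bound for all local oracles. Let $\delta\in(0,1)$, $d\ge M^2/(2\delta^2)$ and
$m=\lfloor e^{(1-\delta)M^2/8}/4\rfloor\ge2$. By Hoeffding's inequality, $MB$ contains $m$
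rescaled sign vectors with squared distances at least $2(1-\delta)M^2$. Proposition
\ref{prop:packing} then gives $\mathsf N_{1/4}+1\ge m/2$.

If $f$ is $M$-Lipschitz for the maximum norm, then $K$ is the $\ell_1$ ball of radius
$M$. For large $d$ and $\sqrt{\log d}\le M\le\sqrt d$, the exponent is of order
$M\sqrt{\log d}$. Indeed, Maurey's empirical method gives $r$-nets of size at most
$(2d+1)^{\lceil M^2/r^2\rceil}$. Conversely, split the coordinates into
$\lfloor M/\sqrt{\log d}\rfloor$ blocks of nearly equal size, and give one random coordinate
in each block the value $\sqrt{\log d}$. By Fano's inequality each block carries
information at least $c\log d$.

\subsection{Gaussian priors with decaying variances}\label{sec:ellipsoid}
Let the prior be centred Gaussian with covariance $\mathrm{diag}(j^{-2\alpha})_{j\le d}$,
where $\alpha>0$, and let $f$ be Euclidean $M$-Lipschitz with $M\ge1$. After whitening,
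$K$ is the ellipsoid with semi-axes $Mj^{-\alpha}$. It has $r$-nets of size at most
$\exp(C_\alpha(M/r)^{1/\alpha})$, uniformly in $d$ \citep{kolmogorov}. Thus
\eqref{eq:net} holds with $n\le C_\alpha M^{2/(2\alpha+1)}$. On the other hand, $K$ contains
$\{-1,1\}^k\times\{0\}^{d-k}$ for $k=\lfloor M^{2/(2\alpha+1)}\rfloor$ whenever $k\le d$.
Therefore
\[
  1+\log\mathsf N_{1/4}\asymp_\alpha M^{2/(2\alpha+1)}
  \qquad\text{for }d\ge M^{2/(2\alpha+1)}.
\]
For comparison, the squared radius of $K$ is $M^2$. Its Gaussian width is at least $cM$,
and is unbounded in $d$ if $\alpha\le1/2$.

\subsection{Robust regression with elastic net regularization}
Consider the potential
\[
  \sum_{i=1}^{m}\log\left(1+\frac{(y_i-\ip{a_i}{x})^2}{\sigma^2}\right)
  +\lambda_1\sum_{j=1}^d|x_j|+\lambda_2|x|^2,
\]
with $\lambda_1\ge0$ and $\lambda_2>0$, possibly restricted to a convex set with non-empty
interior. We put both penalties and the constraint into $V$. The gradient of the loss is
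$\sum_ic_ia_i$ with $|c_i|\le1/\sigma$. Suppose that the $j$th largest eigenvalue of
$m^{-1}\sum_ia_ia_i^\top$ is at most $j^{-2\alpha}$. After rescaling, we may take for $K$
an ellipsoid with semi-axes $Mj^{-\alpha}$, where $M=m/(\sigma\sqrt{2\lambda_2})$. Hence
\[
  \epsilon^{-2}\exp\left(C_\alpha\bigl(1+M^{2/(2\alpha+1)}\bigr)\log(e+M)\right)
\]
evaluations of the loss suffice. The bound does not depend on $d$, $\lambda_1$, the
responses or the constraint. For $\alpha>1/2$ and fixed $\sigma,\lambda_2$, it is
subexponential in the sample size $m$.

\subsection{Perturbations with finite moduli of continuity}
The upper bound tolerates discontinuities. Let $f=f_0+b$, where $f_0\in\cF(K)$ and $b$ is
measurable with $\sup b-\inf b\le\omega$. Then $\diff\pi_f/\diff\pi_{f_0}\le e^\omega$, so
\eqref{eq:tail} holds for $f$ with an extra factor $e^{2\omega}$. The same algorithm works with
$N$ multiplied by this factor.

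This applies to every measurable $f$ with $|f(x)-f(y)|\le\omega$ whenever $\|x-y\|\le1$,
for some norm $\|\cdot\|$. One takes $f_0(x)=\inf_y\{f(y)+\omega\|x-y\|\}$, which lies
between $f-\omega$ and $f$, and takes for $K$ the dual ball of radius $\omega$.

\section{Preliminary results}\label{sec:prelim}
From now on (A1), (A2) and \eqref{eq:net} are in force, and $r:=\sqrt n\ge1$.

\subsection{Strongly log-concave distributions}
Each $\mu_v$ satisfies (A1) with the same $\kappa$. Write $m_v=\nabla\Lambda(v)$ for its
mean. Talagrand's inequality \citep[see][]{bobkov} states that
\begin{equation}\label{eq:T2}
  \mathcal W_2(\nu,\mu_v)^2\le 2D(\nu\|\mu_v)\qquad\text{for all }\nu.
\end{equation}
The Hessian $\nabla^2\Lambda(v)$ is the covariance matrix of $\mu_v$, and is positive
definite. The Brascamp--Lieb and Cram\'er--Rao inequalities give
\begin{equation}\label{eq:hess}
  \kappa^{-1}I_d\preceq\nabla^2\Lambda\preceq I_d.
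\end{equation}
It follows that, for $Y\sim\mu_v$ and all $u,t\in\R^d$,
\begin{equation}\label{eq:subg}
  \E e^{\ip{u}{Y-m_v}}\le e^{|u|^2/2},\qquad |m_t-m_v|\le|t-v|,\qquad
  \int\Bigl(\frac{\diff\mu_t}{\diff\mu_v}\Bigr)^2\diff\mu_v\le e^{|t-v|^2}.
\end{equation}
We also use the Donsker--Varadhan inequality
\begin{equation}\label{eq:DV}
  \int G\,\diff\nu\le D(\nu\|\eta)+\log\int e^G\diff\eta,
\end{equation}
and Pr\'ekopa's theorem that marginals of log-concave functions are log-concave.

\subsection{Capacity and nets}
Let $n(K)$ be the least positive integer $n$ for which some $T$ satisfies \eqref{eq:net}. The
next lemma is standard \citep[cf.][]{yang,mourtada}.

\begin{lemma}\label{lem:cap}
We have $\Capa(K)\le\frac32n(K)$ and $n(K)\le32\,\Capa(K)+33$. If $k:=n(K)-1\ge1$, then $K$
contains more than $e^k$ points with pairwise distances greater than $\sqrt k$.
\end{lemma}

\begin{proof}
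For $v\in K$, the divergence of $N(v,I_d)$ from the uniform mixture of $N(t,I_d)$, $t\in T$,
is at most $\log|T|+n/2$. This proves the first bound. A maximal $\sqrt k$-separated subset
of $K$ is a $\sqrt k$-net, so it has more than $e^k$ points. Let $\xi$ be uniform on
$m=\lceil e^{k/16}\rceil$ of them. Nearest-point decoding of $\xi+Z$ fails with probability
at most $\frac12(m-1)e^{-k/8}\le\frac12$. Fano's inequality gives
$\Capa(K)\ge\frac12\log m-\log2\ge k/32-1$.
\end{proof}

\subsection{Duality of metric entropy}
Let $\mathcal N(A,A')$ be the least number of translates of $A'$ that cover $A$, and let
$A^\circ=\{h_A\le1\}$.

\begin{proposition}[\citealp{ams}, Theorem 1]\label{prop:ams}
There are absolute constants $a,b>0$ such that
$\mathcal N(B,aA^\circ)\le\mathcal N(A,B)^b$ for every $d$ and every origin-symmetric convex
body $A\subset\R^d$.
\end{proposition}

\begin{lemma}[dual net]\label{lem:dual}
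There is a set $S\subset rB$ with $|S|\le e^{Cn}$ and the following property. For every
$z\in\R^d$, with $j=1\vee\lceil|z|/r\rceil$, some $w\in S$ satisfies $\|z-jw\|_K\le Cjn$.
\end{lemma}

\begin{proof}
Let $A=(K-K+rB)/(3r)$. Since $K-K+rB\subset T-T+3rB$, we have $\mathcal N(A,B)\le e^{2n}$.
Thus at most $e^{2bn}$ translates of $aA^\circ$ cover $B$. Choose a point of $B$ in each
translate that meets $B$. Every point of $B$ differs from a chosen point by an element $z'$ of
$2aA^\circ$, and $\|z'\|_K\le3rh_A(z')\le6ar$. Let $S$ be $r$ times the set of chosen points,
and apply this to $z/(jr)\in B$.
\end{proof}

\subsection{The convex hull of a net}
Put $P:=\conv\,T\subset K$. The following lemma is needed only for non-smooth $V$. It is a
variant of the geometric lemma of \citet{milman}, and we prove it by iterating Maurey's
empirical method.

\begin{lemma}\label{lem:hull}
There is a symmetric set $\Theta\subset B$ with $0\in\Theta$ and $|\Theta|\le e^{Cn}$ such that
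$\psi(z):=\max_{\theta\in\Theta}\ip{\theta}{z}$ satisfies
\begin{equation}\label{eq:hull}
  \ip{u}{z}\le(|u|+CLr)\,\psi(z)\qquad\text{for all }u\in P-P,\ z\in\R^d.
\end{equation}
Moreover, $\psi$ is $1$-Lipschitz, and $\E\psi(Y-m_v)^2\le Cn$ for $Y\sim\mu_v$ and every $v$.
\end{lemma}

\begin{proof}
For $x\in K$, let $[x]$ be a nearest point of $T$. Let $\Theta$ consist of $0$, the vectors
$(v-v')/|v-v'|$ for distinct $v,v'\in T$, and the vectors $\pm([x]-x)/r$ for all midpoints
$x=(v+v')/2$ of points of $T$. These midpoints lie in $K$, so $\Theta\subset B$. Also
$|\Theta|\le3|T|^2+1$. The last sentence of the lemma follows from \eqref{eq:subg} and the usual
bound for maxima of sub-Gaussian variables.

Given $t\in P$, take a $T$-valued random vector $\tau_0$ with mean $t$. Define
$\tau_{i+1}=[(\tau_i+\tilde\tau_i)/2]$, where $\tilde\tau_i$ is an independent copy of $\tau_i$.
Then $\E\tau_{i+1}-\E\tau_i\in r\,\conv\,\Theta$. The numbers
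$s_i=(\E|\tau_i-\E\tau_i|^2)^{1/2}$ satisfy $s_0\le\diam K$ and $s_{i+1}\le s_i/\sqrt2+r$. Choose
an integer $k\le CL$ with $2^{k/2}\ge\diam K$. Then $s_k\le5r$, and so
\[
  t-\E\tau_k\in kr\,\conv\,\Theta,\qquad \E|\tau_k-t|\le(k+5)r.
\]
Construct $\tau_k'$ in the same way from $t'\in P$. Since
$\ip{\tau_k-\tau_k'}{z}\le|\tau_k-\tau_k'|\psi(z)$, we get
\[
  \ip{t-t'}{z}\le\bigl(2kr+\E|\tau_k-\tau_k'|\bigr)\psi(z)
  \le\bigl(|t-t'|+(4k+10)r\bigr)\psi(z).\qedhere
\]
\end{proof}

\subsection{Importance resampling}
That the logarithm of the required sample size is governed by the typical log-likelihood ratio
is well known \citep{chatterjeediaconis}. We use the following form.

\begin{lemma}\label{lem:sir}
Let $w=\diff\pi_f/\diff Q$. For every $a\in\R$,
$\mathrm{TV}(\hat\pi_N,\pi_f)\le\pi_f(w>e^a)+e^a/N$.
\end{lemma}

\begin{proof}
By exchangeability and Jensen's inequality,
\[
  \frac{\diff\hat\pi_N}{\diff\pi_f}(x)=\E\frac{N}{w(x)+\sum_{j=2}^Nw(X_j)}
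  \ge\frac{N}{w(x)+N-1}\ge1-\frac{w(x)}N.
\]
Hence the total variation distance is at most $\int\min\{1,w/N\}\,\diff\pi_f$.
\end{proof}

\section{Proofs of the main theorems}\label{sec:proof}
\subsection{An entropy inequality}
Adding a constant to $f$, we may assume that $\int e^f\diff\mu=1$. Define on $\R^d$
\[
  F:=f-q,\qquad G_v:=f-\ell_v\quad(v\in T).
\]
These are the log-densities of $\pi_f$ with respect to $Q$ and $\mu_v$. They satisfy
\begin{equation}\label{eq:G}
  F\le G_v+n,\qquad \int e^{G_v}\diff\mu_v=1,\qquad
  G_v(x)-G_v(y)\le h_{K-v}(x-y)\le\|x-y\|_K.
\end{equation}
Theorem \ref{thm:upper} is a consequence of the next proposition.

\begin{proposition}\label{prop:key}
Let $\nu$ be a probability measure with $D_\nu:=D(\nu\|Q)<\infty$. Then
\begin{enumerate}
\item[(a)] $\int F\,\diff\nu\le C\kappa\,(n+\sqrt{nD_\nu})$ if $\kappa<\infty$;
\item[(b)] $\int F\,\diff\nu\le C(Ln+\sqrt{nD_\nu})$ in all cases.
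\end{enumerate}
\end{proposition}

Such a $\nu$ has a finite second moment, because $Q$ has Gaussian tails. Both parts use the
following identity. Let $X\sim\nu$, let $J$ be a function of $X$ with finitely many values, and
let $I\in T$ be a function of $J$. Write $\nu_J$ for the conditional law of $X$ given $J$. Its
density with respect to $\nu$ is the reciprocal of the probability of the conditioning event, on
that event. Therefore
\begin{equation}\label{eq:chain}
  \Delta:=\E\,D(\nu_J\|\mu_I)=D_\nu+\mathrm H(J)+\E[q(X)-\ell_I(X)]<\infty.
\end{equation}

\subsection{Smooth reference potentials}
We first bound the gain from shifting a sample of $\mu_v$, even when the shift is chosen after
seeing the sample.

\begin{lemma}\label{lem:shift}
Let $\kappa<\infty$, $v\in T$ and $Y\sim\mu_v$. There is a positive function $R$ of $Y$ with
$\E R\le1$ such that
\[
  G_v(Y+z)\le2\log R+C\kappa(n+|z|^2)\qquad\text{for all }z\in\R^d.
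\]
\end{lemma}

\begin{proof}
Let $p$ be the Lebesgue density of $\mu_v$. Since $V(x)+V(x-2z)-2V(x-z)\le\kappa|z|^2$, we have
$p(x-z)^2/p(x)\le e^{\kappa|z|^2}p(x-2z)$. The Cauchy--Schwarz inequality and \eqref{eq:G} give
$\E e^{G_v(Y+z)/2}\le e^{\kappa|z|^2/2}$ for each fixed $z$. With $S$ from Lemma \ref{lem:dual},
the variable
\[
  R:=\sum_{j\ge1}\frac{2^{-j}}{|S|}\sum_{w\in S}
  \exp\left(\frac{G_v(Y+jw)-\kappa j^2n}{2}\right)
\]
thus has $\E R\le1$. For any $z$, take $j$ and $w$ from Lemma \ref{lem:dual}. Then
\[
  G_v(Y+z)\le G_v(Y+jw)+Cjn\le2\log R+2\log(2^j|S|)+\kappa j^2n+Cjn.
\]
The claim follows from $j^2n\le2n+2|z|^2$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:key}(a)]
Let $J=I$ maximize $\ell_v(X)$ over $v\in T$. Then $q(X)\le\ell_I(X)$, so \eqref{eq:chain} gives
$\Delta\le D_\nu+n$. Apply \eqref{eq:T2} conditionally on $I$. We obtain a random vector $Y$,
with conditional law $\mu_I$ given $I$, such that $W:=X-Y$ satisfies
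\begin{equation}\label{eq:W}
  \E|W|^2\le2(D_\nu+n).
\end{equation}

Let $u_*$ be the Euclidean projection of $W/2$ onto $K-I$, and put
\[
  \Xi:=\ip{u_*}{W}-|u_*|^2=\frac{|W|^2}4-\left|u_*-\frac W2\right|^2.
\]
The projection satisfies $\ip{u-u_*}{W-2u_*}\le0$ for all $u\in K-I$. Since $0\in K-I$, it follows
that
\begin{equation}\label{eq:split}
  0\le h_{K-I}(W-2u_*)=\Xi-|u_*|^2,\qquad |u_*-W/2|\le|W|/2.
\end{equation}

We next bound $\E\Xi$. Choose $u\in T-I$ with $|u-u_*|\le r$. By \eqref{eq:split},
$|u-W/2|^2\le|u_*-W/2|^2+r|W|+n$. Hence
\[
  \Xi\le\left(\ip{u}{X-m_I}-\frac{|u|^2}2\right)
       +\left(\ip{u}{m_I-Y}-\frac{|u|^2}2\right)+r|W|+n.
\]
The first bracket is non-positive, because the choice of $I$ and \eqref{eq:hess} give
\[
  \ip{u}{X}\le\Lambda(I+u)-\Lambda(I)\le\ip{u}{m_I}+|u|^2/2.
\]
Given $I$, the exponential of the second bracket has mean at most one for each fixed $u$, by
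\eqref{eq:subg}. Its maximum over $u\in T-I$ therefore has mean at most $\log|T|\le n$. With
\eqref{eq:W}, we obtain
\[
  \E\Xi\le2n+\sqrt{2n(D_\nu+n)}.
\]

Finally, \eqref{eq:G} and \eqref{eq:split} give $G_I(X)\le G_I(Y+2u_*)+\Xi$ and $|u_*|^2\le\Xi$.
Apply Lemma \ref{lem:shift} conditionally on $I$, and use $\E\log R\le0$. This yields
$\E G_I(X)\le C\kappa(n+\E\Xi)$. Since $F\le G_I+n$, part (a) follows.
\end{proof}

\subsection{Non-smooth reference potentials}\label{sec:nonsmooth}
When $\kappa=\infty$, a shift may leave the support of $\mu$. We replace Lemma \ref{lem:shift} by
a small-ball estimate. The link between small balls and covering numbers goes back to
\citet{kuelbs}. Note that $\|\cdot\|_P\le\|\cdot\|_K$.

\begin{lemma}\label{lem:smallball}
For every $t\in\R^d$, we have $\int e^{-\|y-m_t\|_P}\mu_t(\diff y)\ge e^{-CLn}$.
\end{lemma}

\begin{proof}
Let $Y\sim\mu_t$ and $z=Y-m_t$, and let $u$ be the Euclidean projection of $z$ onto $P-P$. Then
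$\|z-u\|_P=\ip{u}{z-u}$, and \eqref{eq:hull} gives
\[
  \|z-u\|_P+\frac{|u|^2}2=\ip{u}{z}-\frac{|u|^2}2\le\frac{\psi(z)^2}2+CLr\,\psi(z).
\]
By Lemma \ref{lem:hull}, the right-hand side has mean at most $CLn$. Apply Lemma \ref{lem:dual} to
$u$ to obtain $j$ and $w$, and put $\zeta=m_t+jw$. Then $\E j\le1+\E|u|/r\le C\sqrt L$. Comparison
with the geometric distribution gives $\mathrm H(j)\le(\log2)\E j$. Consequently
\[
  \E\|Y-\zeta\|_P\le CLn,\qquad \mathrm H(\zeta)\le\log|S|+\mathrm H(j)\le CLn.
\]

Define $\phi(x):=\log\int e^{-\|y-x\|_P}\mu_t(\diff y)$. This function is concave by Pr\'ekopa's
theorem, and is $1$-Lipschitz for $\|\cdot\|_P$. Apply \eqref{eq:DV} to the conditional law of $Y$
given $\zeta$, and average. Since $\zeta$ is a function of $Y$, we get
$\E\phi(\zeta)\ge-\E\|Y-\zeta\|_P-\mathrm H(\zeta)$. By Jensen's inequality,
\[
  \phi(m_t)\ge\E\phi(Y)\ge\E\phi(\zeta)-\E\|Y-\zeta\|_P\ge-CLn.\qedhere
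\]
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:key}(b)]
(1) \emph{Choice of the indices.} Let $t=t(X)$ be the unique maximizer of $\ell_t(X)$ over $P$. The
first-order condition is
\begin{equation}\label{eq:foc}
  h_{P-t}(X-m_t)=0.
\end{equation}
Let $I\in T$ be nearest to $t$, so that $|t-I|\le r$ and $|m_t-m_I|\le r$. By Lemma
\ref{lem:dual}, there is $w\in S$ such that $c_J:=m_I+w$ satisfies
\begin{equation}\label{eq:centre}
  \|m_t-c_J\|_P\le Cn,
\end{equation}
where $J:=(I,w)$. This index takes at most $e^{Cn}$ values.

(2) \emph{A bound for $\Delta$.} We have $q(X)\le\ell_t(X)$. The convexity of $\Lambda$ and
\eqref{eq:hull} give
\[
  q(X)-\ell_I(X)\le\ell_t(X)-\ell_I(X)\le\ip{t-I}{X-m_I}\le CLr\,\psi(X-m_I).
\]
By \eqref{eq:T2} conditionally on $J$ and by Lemma \ref{lem:hull},
$\E\psi(X-m_I)\le\sqrt{2\Delta}+C\sqrt n$. Thus \eqref{eq:chain} yields
$\Delta\le D_\nu+CLn+CL\sqrt{n\Delta}$, and hence
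\begin{equation}\label{eq:Delta}
  \sqrt\Delta\le C\bigl(\sqrt{D_\nu}+L\sqrt n\bigr).
\end{equation}

(3) \emph{Localized tilts.} Fix an attained value of $J$ and a point $t_J\in P$ that produces it.
The Cauchy--Schwarz inequality, \eqref{eq:subg}, \eqref{eq:centre} and Lemma \ref{lem:smallball}
imply
\[
  Z_J:=\int e^{-\|y-c_J\|_P}\mu_I(\diff y)
  \ge e^{-n}\left(\int e^{-\|y-c_J\|_P}\mu_{t_J}(\diff y)\right)^2\ge e^{-CLn}.
\]
The probability measure $\eta_J(\diff y):=Z_J^{-1}e^{-\|y-c_J\|_P}\mu_I(\diff y)$ therefore
satisfies
\begin{equation}\label{eq:eta}
  D(\eta_J\|\mu_I)+\int\|y-c_J\|_P\,\eta_J(\diff y)=-\log Z_J\le CLn.
\end{equation}
Apply \eqref{eq:T2} to both $\nu_J$ and $\eta_J$, and use the triangle inequality for
$\mathcal W_2$. We obtain a random vector $Y$, with conditional law $\eta_J$ given $J$, such that
\begin{equation}\label{eq:XY}
  \E|X-Y|\le\sqrt{2\Delta}+C\sqrt{Ln}\le C\bigl(\sqrt{D_\nu}+L\sqrt n\bigr).
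\end{equation}

(4) \emph{Conclusion.} Since $K\subset P+rB$ and $|t-I|\le r$, we have
$h_{K-I}\le h_{P-t}+2r|\cdot|$. By \eqref{eq:G}, \eqref{eq:foc} and \eqref{eq:centre},
\begin{align*}
  G_I(X)&\le G_I(Y)+h_{P-t}(X-m_t)+h_{P-t}(m_t-Y)+2r|X-Y|\\
        &\le G_I(Y)+\|Y-c_J\|_P+Cn+2r|X-Y|.
\end{align*}
Inequality \eqref{eq:DV} gives $\E[G_I(Y)\mid J]\le D(\eta_J\|\mu_I)$. Taking expectations and
using \eqref{eq:eta} and \eqref{eq:XY}, we find $\E G_I(X)\le C(Ln+\sqrt{nD_\nu})$. Since
$F\le G_I+n$, part (b) follows.
\end{proof}

\subsection{Proof of Theorem \ref{thm:upper}}
Suppose that $p:=\pi_f(F>a)>0$, and let $\nu$ be $\pi_f$ conditioned on $\{F>a\}$. The number
$y:=\int F\,\diff\nu$ is finite, because $F$ is Lipschitz. We have $y>a$ and
$D_\nu=y+\log(1/p)$. By the inequality $\sqrt{st}\le(s+t)/2$, the two parts of Proposition
\ref{prop:key} imply
\[
  y\le C\kappa^2n+\tfrac12D_\nu\qquad\text{and}\qquad y\le CLn+\tfrac12D_\nu,
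\]
respectively. Hence $a<y\le C\Gamma n+\log(1/p)$, which is \eqref{eq:tail}. Integrating the tail
bounds the divergence. Lemma \ref{lem:sir} with $e^{2a}=Ne^{C\Gamma n}$ bounds the total variation
distance.\qed

\subsection{Proof of Theorem \ref{thm:lower}}
A single query can reveal a linear perturbation. We therefore mask the linear functions by their
pointwise second largest value, which does not take the gradients out of $K$.

\begin{proposition}\label{prop:packing}
Let $\kappa<\infty$, and suppose that $v_1,\dots,v_m\in K$, $m\ge2$, have pairwise distances at
least $\rho$. Every algorithm with at most $N$ queries to a local oracle has, for some
$f\in\cF(K)$, total variation error at least
\[
  1-\frac{N+1}m-\frac e2\,m^2e^{-\rho^2/(8\kappa)}.
\]
\end{proposition}

\begin{proof}
Write $\ell_i=\ell_{v_i}$, and define
\[
  g:=\max_{i<j}\min\{\ell_i,\ell_j\},\qquad f_i:=\max\{\ell_i-1,\,g\},\qquad
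  A_i:=\{\ell_i\ge g+1\}.
\]
The class $\cF(K)$ is closed under maxima, minima and the addition of constants, so it contains
$g$ and every $f_i$. The closed sets $A_i$ are pairwise disjoint, since on $A_i\cap A_j$ we would
have $g\ge\min\{\ell_i,\ell_j\}\ge g+1$. On the open set $A_i^c$ we have $f_i=g$.

By the lower bound in \eqref{eq:hess}, for $i\ne j$,
\[
  \int e^{\min\{\ell_i,\ell_j\}}\diff\mu\le
  \exp\left(\Lambda\Bigl(\frac{v_i+v_j}2\Bigr)-\frac{\Lambda(v_i)+\Lambda(v_j)}2\right)
  \le e^{-\rho^2/(8\kappa)}.
\]
Thus $\int e^g\diff\mu\le\frac12m^2e^{-\rho^2/(8\kappa)}$, while $\int e^{f_i}\diff\mu\ge e^{-1}$.
It follows that
\begin{equation}\label{eq:mass}
  \pi_{f_i}(A_i)\ge1-\frac e2\,m^2e^{-\rho^2/(8\kappa)}.
\end{equation}

Fix the random seed of the algorithm and run it on $g$. The queries and the output meet at most
$N+1$ of the sets $A_i$. For every other $i$, locality and induction on the queries show that the
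run on $f_i$ is identical, so its output lies outside $A_i$. Average over the seed and over $i$. For
some $i$, the output on $f_i$ lies in $A_i$ with probability at most $(N+1)/m$. Comparing this with
\eqref{eq:mass} proves the proposition.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:lower}]
Put $k=n(K)-1$. Lemma \ref{lem:cap} gives $k\ge\frac23\Capa(K)-1$. If $k=0$, the asserted lower
bound is negative. Otherwise, the same lemma allows us to apply Proposition \ref{prop:packing} with
$\rho=\sqrt k$ and $m=\lceil e^{k/(24\kappa)}\rceil\le2e^{k/(24\kappa)}$. The error is at least
\[
  1-(N+1+2e)e^{-k/(24\kappa)}
  \ge1-(N+7)e^{1/24}e^{-\Capa(K)/(36\kappa)}.
\]
Since $(N+7)e^{1/24}\le9N$ for $N\ge1$, the theorem follows.
\end{proof}

\end{document}
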